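\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bK}{\bar{\mathcal{K}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Data-Driven Discounted LQR over Stabilizing Static Gains:\\ The Minimax Exponent Can Grow Linearly with the State Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

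\begin{document}
\maketitle

\begin{abstract}
This paper determines how much data is needed to learn a static gain that stabilizes an unknown linear system with Gaussian noise and is near-optimal, among stabilizing static gains, for a discounted linear quadratic regulator (LQR) cost. When the discounted Riccati gain is stabilizing, a suboptimality gap $\eta$ is known to be attainable with data energy of order $\eta^{-1}$. When it is not, the optimal closed loop has poles on the unit circle. For almost every such instance, it is shown that the minimax energy over a small neighborhood of the plant, at confidence $1-\delta\ge0.9$, is of exact order $\eta^{-2\nu}\log(1/\delta)$ as $\eta\to0$. Here $\nu$ is the largest contribution of those poles: one of multiplicity $k$ contributes $\lceil k/2\rceil$ if it is real and $(k+1)/2$ otherwise. For every state dimension $n$, all positive definite weights and every discount factor below one, the value $\nu=\lceil n/2\rceil$ occurs on a nonempty open set of controllable plants. The lower bound covers all learning methods and adaptive experiments. It is attained by a one-shot, nonconvex robust design, which needs energy $O(\eta^{-(n+1)}\log(1/\delta))$ on any compact set of stabilizable plants. For even $n$, certifying the uncertainty ball with a common quadratic Lyapunov function is shown to lose the optimal exponent on an open set of plants.
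\end{abstract}

\noindent\textbf{Keywords:} Data-driven control, linear quadratic regulator, discount factor, suboptimality gap, minimax lower bound.

\section{Introduction}

Data-driven control computes a feedback law from measurements of a system whose model is unknown. Indirect methods fit a model first, while direct methods optimize over a parameterization of the closed loop by the data. The linear quadratic regulator (LQR) is the usual benchmark for both, and several one-shot designs now address it with a single batch of noisy samples \cite{DT,DTD,Treven,vW}. Such a design is judged by whether it stabilizes the true system and by its suboptimality gap.

For the standard LQR problem, the attainable gap is well understood. A model error $\varepsilon$ leads to a gap $O(\varepsilon)$ under robust synthesis \cite{Dean} and $O(\varepsilon^2)$ under certainty equivalence (CE) \cite{Mania}. The resulting rate $1/N$ in the number of samples is optimal in general \cite{Wag,Lee}, and bounds on the average risk are given in \cite{He}. Poor controllability can make the constants exponential in the state dimension \cite{Tsiamis}, and particular direct formulations are inconsistent \cite{Zeng}. The optimal \emph{exponent} of $N$, however, does not depend on the dimension.

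With a discounted cost, the Riccati gain need not be stabilizing \cite{Postoyan}, so stability must be imposed as a constraint. Model-based designs for this constrained problem are proposed in \cite{deBrusse}, where learning is left for future work. Esmzad and Modares \cite{EM} pose the data-driven problem over stabilizing static gains and propose a one-shot semidefinite program for it. Their results have two limitations. First, the stability guarantee assumes a lower bound on the discount factor that depends on the solution, and a value close to one is recommended in order to meet it \cite[Remarks 4 and 9]{EM}. Second, their bound on the gap does not vanish as the data improve, which is attributed to the cost of robustness \cite[Remark 11]{EM}.

The aim of this paper is to find how far both limitations can be removed. It is shown that, for every stabilizable plant and every discount factor, a design-time stability guarantee is compatible with a vanishing gap (Theorem~\ref{thm:upper}). The rate, however, can be far slower than $1/N$. When the stability constraint is active, the best gap at model error $\varepsilon$ is of order $\varepsilon^{1/\nu}$ for almost every instance (Theorems~\ref{thm:upper}--\ref{thm:generic}). The index $\nu$ is determined by the multiplicities of the optimal closed-loop poles on the unit circle. No discount factor fixed in advance avoids large indices: for each one, an open set of plants has $\nu=\lceil n/2\rceil$ (Theorem~\ref{thm:open}). On that set, the local minimax gap with $N$ samples of bounded energy is of order $N^{-1/(2\lceil n/2\rceil)}$. All results concern static gains, and their constants depend on the instance or the class of plants.

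The analysis builds on the geometry of the stability region. Versal families of matrices are due to Arnold \cite{Arnold}. The singularities and tangent cones of the stability boundary are described in \cite{Lev,BO}. Burke, Lewis and Overton showed that multiple eigenvalues persist at nondegenerate minimizers of the spectral abscissa \cite{BLO1}, and studied its robust counterpart \cite{BLO2}. The genericity argument is in the spirit of \cite{DIL}. The contribution here is to quantify, uniformly and sharply, the real stability margin that feedback can gain near these singularities, and to derive from it the minimax rates of the learning problem.

Section~2 formulates the model-based problem and describes it near the stability boundary. Section~3 specifies the data and the learning methods. Section~4 presents the robust design and its guarantee. Section~5 proves the lower bounds on the suboptimality gap. Section~6 gives an explicit example, and Section~7 concludes.

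\medskip\noindent\textbf{Notations and Definitions.}
The spectral norm, Frobenius norm, spectral radius and smallest singular value are $\norm{\cdot}$, $\norm{\cdot}_F$, $\rho(\cdot)$ and $\sigma_{\min}(\cdot)$. The inner product is $\langle X,Y\rangle=\Tr(X^\top Y)$, and $e_j$ is a standard basis vector. A matrix or polynomial is \emph{Hurwitz} (\emph{weakly Hurwitz}) if its eigenvalues or roots lie in the open (closed) left half-plane. Nilpotent Jordan matrices have their ones above the diagonal. The positive constants $c$ and $C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

The \emph{tangent cone} of a set at $p$ consists of all limits of $(p_j-p)/\tau_j$ with $p_j$ in the set and $\tau_j\downarrow0$. A smooth map $\Psi$ is a \emph{submersion} at $p_0$ if its derivative there is onto. The implicit function theorem then gives, for $p$ near $p_0$ and $q$ near $\Psi(p_0)$, a point $p'$ that depends smoothly on $(p,q)$ and satisfies
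\begin{equation}\label{eq:sub}
\Psi(p')=q,\qquad \norm{p'-p}\le C\norm{q-\Psi(p)}.
\end{equation}
If $\Psi$ depends smoothly on a parameter, this holds uniformly for nearby parameter values.

\section{Model-Based LQR Formulation}

\subsection{Problem Statement}

Consider the system
\begin{equation}\label{eq:sys}
x_{j+1}=Ax_j+Bu_j+w_j,\qquad x_j\in\R^n,\quad u_j\in\R^m,
\end{equation}
and call $\theta=[B\ \ A]$ the plant.

\begin{assumption}
The noise vectors are independent with law $\mathcal N(0,W)$, where $W\succ0$. Both $W$ and $x_0$ are known.
\end{assumption}

\begin{assumption}
The pair $(A,B)$ is stabilizable.
\end{assumption}

Fix $Q\succ0$, $R\succ0$ and $\gamma\in(0,1)$. The policy $u_j=Kx_j$ gives the closed loop $L=A+BK$ and the cost
\begin{equation}\label{eq:cost}
J_\theta(K)=\sum_{j\ge0}\gamma^j\,\mathbb E\bigl[x_j^\top Qx_j+u_j^\top Ru_j\bigr]
=\Tr\bigl((Q+K^\top RK)\Sigma_L\bigr),
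\end{equation}
where
\[
\Sigma_L=\sum_{j\ge0}\gamma^jL^j\Sigma_0(L^j)^\top,\qquad
\Sigma_0=x_0x_0^\top+\frac{\gamma}{1-\gamma}W\succ0 .
\]
The cost is smooth and rational in $(\theta,K)$ on the open set $\gamma\rho(L)^2<1$, and $J_\theta(K)\ge c\norm K^2$. Its unconstrained minimizer is the \emph{Riccati gain}.

Let $P=Q+K^\top RK+\gamma L^\top PL$ and $\Gamma=RK+\gamma B^\top PL$. Subtracting the Lyapunov equations of two gains of finite cost gives the standard identities \cite{Fazel}
\begin{align}
J_\theta(K+\Delta)-J_\theta(K)&=\Tr\Bigl(\bigl(2\Delta^\top\Gamma+\Delta^\top(R+\gamma B^\top PB)\Delta\bigr)\Sigma_{L+B\Delta}\Bigr),\label{eq:diff}\\
\nabla J_\theta(K)&=2\Gamma\Sigma_L.\label{eq:grad}
\end{align}

The closed loop is mean square stable (MSS) exactly when $\rho(L)<1$. Define
\[
\cK_\theta=\{K:\rho(A+BK)<1\},\qquad \bK_\theta=\{K:\rho(A+BK)\le1\}.
\]
The cost is continuous and coercive on the closed set $\bK_\theta$, so it attains a minimum $J_\theta^\star$ there. A minimizer $K^\star$ is called an \emph{optimal gain}, and $L^\star=A+BK^\star$. Lemma~\ref{lem:robust} will show that $J^\star_\theta$ is also the infimum over $\cK_\theta$.

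\begin{problem}\label{prob}
Using data from \eqref{eq:sys}, find $K$ with $\gap_\theta(K)\le\eta$, where $\gap_\theta(K)=J_\theta(K)-J^\star_\theta$ for $K\in\cK_\theta$ and $\gap_\theta(K)=\infty$ otherwise.
\end{problem}

If $\rho(L^\star)<1$, then $\nabla J_\theta(K^\star)=0$, and $K^\star$ is the Riccati gain by \eqref{eq:diff}. This is the classical case, in which CE has a gap quadratic in the model error \cite{Mania}. The remaining case is governed by the following quantity.

\begin{definition}\label{def:index}
Let $L$ be real with $\rho(L)\le1$. For an eigenvalue $\lambda$ with $|\lambda|=1$ and algebraic multiplicity $k$, set
\[
\nu_\lambda=\begin{cases}k/2,&\text{if $\lambda$ is real, $k$ is even and $\lambda$ has a single Jordan block,}\\ (k+1)/2,&\text{otherwise.}\end{cases}
\]
The \emph{index} $\nu(L)$ is the largest $\nu_\lambda$, or $1$ if $\rho(L)<1$.
\end{definition}

Thus $1\le\nu(L)\le(n+1)/2$, and a real eigenvalue with a single Jordan block has $\nu_\lambda=\lceil k/2\rceil$.

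\subsection{Local Formulation at the Stability Boundary}

Fix a stabilizable plant $\theta_0$ and a gain $K_0\in\bK_{\theta_0}$, and let $L_0=A_0+B_0K_0$. Let $\Lambda$ be the set of eigenvalues of $L_0$ with $|\lambda|=1$ and $\im\lambda\ge0$, and let $k_\lambda$ be their algebraic multiplicities. Put $\F_\lambda=\R$ for real $\lambda$ and $\F_\lambda=\mathbb C$ otherwise. The first lemma shows that, up to similarity, feedback can produce any small change of the critical part of $L_0$.

\begin{lemma}\label{lem:local}
There are smooth maps $M\mapsto Z_\lambda(M)\in\F_\lambda^{k_\lambda\times k_\lambda}$, $\lambda\in\Lambda$, defined for real $M$ near $L_0$, with the following properties.
\begin{enumerate}
\item[(a)] $S_\lambda=Z_\lambda(L_0)$ is a nilpotent Jordan matrix. The restriction of $M$ to the invariant subspace of its eigenvalues near $\lambda$ is similar to $\lambda\exp Z_\lambda(M)$. Hence $\rho(M)<1$ (respectively $\rho(M)\le1$) if and only if all $Z_\lambda(M)$ are Hurwitz (respectively weakly Hurwitz).
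\item[(b)] For invertible $T_\lambda\in\F_\lambda^{k_\lambda\times k_\lambda}$, let
$\Psi_\theta(T,K)=\bigl(T_\lambda Z_\lambda(A+BK)T_\lambda^{-1}\bigr)_{\lambda\in\Lambda}$.
Then $\Psi_{\theta_0}$ is a submersion at $(I,K_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi_\lambda(M)$ be the spectral projector for the eigenvalues near $\lambda$. Write $\Pi_\lambda(L_0)=V_\lambda Y_\lambda$ over $\F_\lambda$, with $Y_\lambda V_\lambda=I$. Define
\[
V_\lambda(M)=\Pi_\lambda(M)V_\lambda\bigl(Y_\lambda\Pi_\lambda(M)V_\lambda\bigr)^{-1},\qquad
L_\lambda(M)=Y_\lambda MV_\lambda(M).
\]
Then $Y_\lambda V_\lambda(M)=I$ and $MV_\lambda(M)=V_\lambda(M)L_\lambda(M)$. Let $Z_\lambda(M)$ be the principal logarithm of $\lambda^{-1}L_\lambda(M)$, and choose the basis $V_\lambda$ so that $Z_\lambda(L_0)$ is in Jordan form. This proves (a).

The logarithm is a local diffeomorphism that commutes with similarities. It therefore suffices to prove (b) with $L_\lambda(\cdot)$ in place of $Z_\lambda(\cdot)$. Write $L_\lambda=L_\lambda(L_0)$. Since $Y_\lambda L_0=L_\lambda Y_\lambda$ and $Y_\lambda V_\lambda(M)$ is constant, the components of the derivative are
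\[
\dot T_\lambda L_\lambda-L_\lambda\dot T_\lambda+Y_\lambda B_0\dot KV_\lambda .
\]
The columns of all $V_\lambda$, together with their conjugates for nonreal $\lambda$, are linearly independent. A real $\dot K$ can thus give the products $\dot KV_\lambda\in\F_\lambda^{m\times k_\lambda}$ arbitrary values simultaneously, and each $\lambda$ can be treated separately.

Suppose that the functional $\Tr(G\,\cdot)$ vanishes on the range of one component. Then $GL_\lambda=L_\lambda G$ and $GY_\lambda B_0=0$, so $GL_\lambda^jY_\lambda B_0=0$ for all $j$. The pair $(L_\lambda,Y_\lambda B_0)$ is controllable by the Hautus test, because $\theta_0$ is stabilizable and $|\lambda|=1$. Hence $G=0$.
\end{proof}

Shifting a nilpotent Jordan block of size $k$ by $-tI$ gives a stability margin of order only $t^k$. The next lemma roughly halves this exponent by also spreading the eigenvalues along the imaginary axis.

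\begin{lemma}\label{lem:split}
Let $\lambda\in\Lambda$. There are $c,C>0$ with the following property. For every weakly Hurwitz $Z$ near $S_\lambda$ and every small $t>0$, there is $Z_t$ with $\norm{Z_t-Z}\le Ct$ such that $Z_t+E$ is Hurwitz whenever $\norm E\le ct^{\nu_\lambda}$. All matrices here have entries in $\F_\lambda$.
\end{lemma}

\begin{proof}
Write $k=k_\lambda$ and $h=\sqrt t\le1$.

\emph{Case $\nu_\lambda=(k+1)/2$.} The proof adds a skew-Hermitian completion to the classical diagonal scaling of a Schur form. After a unitary similarity, which is real if $\F_\lambda=\R$, the matrix $Z$ is block upper triangular. Its diagonal blocks are scalars with nonpositive real part, or real blocks
\[
\begin{bmatrix}\alpha&\beta\\-d^2\beta&\alpha\end{bmatrix},\qquad \alpha\le0,\quad 0<d\le1 .
\]
If $d<h$, delete the lower left entry and regard the block as two scalar blocks. This changes $Z$ by $O(t)$.

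Let $D$ be positive diagonal, with ratio $D_{j+1,j+1}/D_{jj}$ equal to $d$ inside a block and to $h$ between blocks. Then $D^{-1}ZD=G+Y$, where $G$ is block diagonal with $G+G^*\preceq0$ and $Y$ is strictly block upper triangular. Set
\[
Z_t=D\,(G+Y-Y^*-tI)\,D^{-1}.
\]
A nonzero entry of $DY^*D^{-1}$ has modulus $(D_{jj}/D_{ll})^2|Z_{lj}|$, where $l<j$ lie in different blocks. This is at most $t|Z_{lj}|$, so $\norm{Z_t-Z}\le Ct$. The Hermitian part of $D^{-1}(Z_t+E)D$ is at most $(-t+h^{1-k}\norm E)I$. It is negative definite when $\norm E<t^{(k+1)/2}$.

\emph{Case $\nu_\lambda=k/2$.} Here $\F_\lambda=\R$, $k=2q$, and $S_\lambda$ is a single block. The Hermite--Biehler theorem \cite[Ch.~XV]{Gant} states that a real monic polynomial $f(s^2)+s\,g(s^2)$ of degree $2q$ is Hurwitz if and only if
\[
f(y)=\prod_{j=1}^{q}(y+\xi_{2j-1}),\qquad g(y)=a\prod_{j=1}^{q-1}(y+\xi_{2j}),\qquad a>0,\quad 0<\xi_1<\dots<\xi_{2q-1}.
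\]
Let $p(s)=\det(sI-Z)$. Apply the theorem to $p(s+\tau)$ and let $\tau\downarrow0$. The $\xi_j$ stay bounded because $f$ is monic. Hence $p$ has the same representation, with bounded parameters and non-strict inequalities.

Replace $a$ by $a+t$ and $\xi_j$ by $\xi_j'=\xi_j+jt$. This gives a polynomial $p_t$ whose coefficients are within $Ct$ of those of $p$. At the two points $-\xi_j'\pm t/3$, the new $f$ (for odd $j$) or the new $g$ (for even $j$) takes values of opposite signs and of modulus at least $(t/3)^q$. A real change of size $ct^q$ in the nonleading coefficients of $p_t$ preserves these signs and the sign of $a+t$. The roots of $f$ and $g$ then remain negative and strictly interlaced, so the polynomial remains Hurwitz.

Finally, the characteristic polynomial is a submersion at $S_\lambda$, since changing the last row produces all companion matrices. By \eqref{eq:sub}, some $Z_t$ within $Ct$ of $Z$ has characteristic polynomial $p_t$. Adding $E$ changes its coefficients by $O(\norm E)$.
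\end{proof}

\begin{lemma}\label{lem:robust}
Let $\theta_0$ be stabilizable.
\begin{enumerate}
\item[(a)] Let $K_0\in\bK_{\theta_0}$ and $\nu\ge\nu(L_0)$. There are $c,C>0$ such that, for all $(\theta,K)$ near $(\theta_0,K_0)$ with $K\in\bK_\theta$ and all small $t>0$, some gain $K_t$ with $\norm{K_t-K}\le Ct$ stabilizes every plant within $ct^\nu$ of $\theta$. In particular, $J^\star_{\theta_0}=\inf_{\cK_{\theta_0}}J_{\theta_0}$.
\item[(b)] If $\theta_j\to\theta_0$ and $K_j$ is optimal for $\theta_j$, then $(K_j)$ is bounded and all its limit points are optimal for $\theta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\Lambda$ is empty, take $K_t=K$. Otherwise apply Lemma~\ref{lem:split} to each $Z_\lambda(A+BK)$ to obtain $Z_{\lambda,t}$. By Lemma~\ref{lem:local}(b) and \eqref{eq:sub}, there is $(T,K_t)$ within $Ct$ of $(I,K)$ with $\Psi_\theta(T,K_t)=(Z_{\lambda,t})_\lambda$. Replacing $\theta$ by $\theta'$ changes each component by $O(\norm{\theta'-\theta})$. All components therefore stay Hurwitz for $\norm{\theta'-\theta}\le ct^\nu$. Since $K_0$ is arbitrary, $\cK_{\theta_0}$ is dense in $\bK_{\theta_0}$.

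(b) Each gain in $\cK_{\theta_0}$ stabilizes $\theta_j$ for large $j$. By (a), $\limsup_j J^\star_{\theta_j}\le J^\star_{\theta_0}$. Coercivity bounds $(K_j)$, and continuity of $\rho$ and $J$ gives the claim.
\end{proof}

\section{Data-Based LQR Formulation}

A \emph{learner} collects $N$ transitions of \eqref{eq:sys} and returns a gain $\hat K$. It may use internal randomness, choose each input from the past data, and reset the state before any transition. Let the columns of $U_0$, $X_0$, $X_1$ and $\Omega_0$ be the inputs, states, successor states and noise vectors. Then
\begin{equation}\label{eq:data}
X_1=\theta D_0+\Omega_0,\qquad D_0=\begin{bmatrix}U_0\\X_0\end{bmatrix}.
\end{equation}
This model includes direct, indirect and iterative methods. Since large signals can replace many samples, the amount of data is measured by its energy.

\begin{definition}
For a set $\Theta$ of stabilizable plants, the \emph{minimax energy} $\cE(\Theta,\eta,\delta)$ is the infimum of $\sup_{\theta\in\Theta}\mathbb E_\theta\norm{D_0}_F^2$ over all $N$ and all learners that satisfy
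\[
\mathbb P_\theta\bigl(\gap_\theta(\hat K)\le\eta\bigr)\ge1-\delta\qquad\text{for every }\theta\in\Theta .
\]
\end{definition}

If the states and inputs have bounded second moments, the energy is $O(N)$. A lower bound on the energy is then a lower bound on the number of samples.

When $D_0$ has full row rank, the least-squares estimate $\hat\theta=X_1D_0^\dagger$ satisfies
\begin{equation}\label{eq:snr}
\norm{\hat\theta-\theta}=\norm{\Omega_0D_0^\dagger}\le\norm{\Omega_0}\,\norm{D_0^\dagger}=1/\mathrm{SNR},
\end{equation}
with the signal-to-noise ratio of \cite{EM}. A $p\times q$ matrix of independent standard Gaussian entries has norm at most $\sqrt p+\sqrt q+\sqrt{2\log(1/\delta)}$ with probability at least $1-\delta$ \cite{DS}. This provides an error radius that can be computed before the design.

\section{MSS Data-Driven LQR}

Given an estimate $\hat\theta$ and a radius $\varepsilon>0$, consider the one-shot design
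\begin{equation}\label{eq:design}
\inf_K\ J_{\hat\theta}(K)\qquad\text{s.t.}\qquad K\in\cK_{\theta'}\ \text{ for all real $\theta'$ with }\norm{\theta'-\hat\theta}\le\varepsilon .
\end{equation}
Let $\hat K$ be any feasible gain whose cost is within $\varepsilon$ of the infimum. The feasible set is open, so a measurable choice is the first such gain in an enumeration of the rational matrices.

\begin{theorem}\label{thm:upper}
Let $\gamma\in(0,1)$ be arbitrary, and let $\Theta$ be a compact set of stabilizable plants. Suppose that every optimal closed loop of every plant in $\Theta$ has index at most $\nu$. There are $C,\varepsilon_0>0$ such that, for $\theta\in\Theta$ and $\norm{\hat\theta-\theta}\le\varepsilon\le\varepsilon_0$, problem \eqref{eq:design} is feasible, the true closed loop under $\hat K$ is MSS, and
\[
\gap_\theta(\hat K)\le C\varepsilon^{1/\nu}.
\]
One can always take $\nu=(n+1)/2$. If $m=1$, one can take $\nu=\lceil n/2\rceil$.
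\end{theorem}

\begin{proof}
Any feasible gain stabilizes $\theta$. Suppose that the remaining claims fail. Then there is a sequence of instances with $\varepsilon\to0$ along which either \eqref{eq:design} is infeasible or $\gap_\theta(\hat K)/\varepsilon^{1/\nu}\to\infty$. Choose an optimal gain $K^\star$ for each $\theta$. By compactness and Lemma~\ref{lem:robust}(b), a subsequence of $(\theta,K^\star)$ converges to some $(\theta_0,K_0)$, with $K_0$ optimal for $\theta_0\in\Theta$.

Apply Lemma~\ref{lem:robust}(a) at this limit to $(\theta,K^\star)$, with $t=(2\varepsilon/c)^{1/\nu}$. The gain $K_t$ stabilizes all plants within $2\varepsilon$ of $\theta$, so it is feasible. Since $J$ is smooth near $(\theta_0,K_0)$ and $\varepsilon=O(t)$,
\[
J_{\hat\theta}(\hat K)\le J_{\hat\theta}(K_t)+\varepsilon\le J^\star_\theta+Ct .
\]
In particular, the gains $\hat K$ are bounded. Each of them stabilizes the whole segment from $\hat\theta$ to $\theta$, and the derivatives of $J$ are bounded on bounded subsets of the closed set $\{\rho(A+BK)\le1\}$. Hence $J_\theta(\hat K)\le J_{\hat\theta}(\hat K)+C\varepsilon\le J_\theta^\star+C\varepsilon^{1/\nu}$, a contradiction.

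If $m=1$, stabilizability gives $\operatorname{rank}(\lambda I-L)\ge n-1$ for $|\lambda|=1$. A real $\lambda$ then has $\nu_\lambda=\lceil k/2\rceil\le\lceil n/2\rceil$. A nonreal $\lambda$ has $\nu_\lambda\le k\le n/2$.
\end{proof}

\begin{remark}
The design uses neither $\nu$ nor a condition on $\gamma$. A nonvanishing gap is therefore not an inherent cost of guaranteeing stability. On the other hand, \eqref{eq:design} is nonconvex, and no efficient algorithm for it is claimed. Its role is to show what the data permit.
\end{remark}

\section{Suboptimality Gap}

This section shows that the exponent in Theorem~\ref{thm:upper} cannot be improved. The lower bound is proved under the following nondegeneracy conditions, which are then shown to hold almost everywhere.

\begin{definition}\label{def:regular}
An instance of Problem~\ref{prob} is \emph{regular} if:
\begin{enumerate}
\item[(R1)] the optimal gain $K^\star$ is unique;
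\item[(R2)] each eigenvalue of $L^\star$ on the unit circle has a single Jordan block;
\item[(R3)] $\langle\nabla J_\theta(K^\star),\Delta\rangle>0$ whenever $\Delta\in\cT$ and $-\Delta\notin\cT$, where $\cT$ is the tangent cone of $\bK_\theta$ at $K^\star$.
\end{enumerate}
\end{definition}

\subsection{Lower Bound}

In the setting of Lemma~\ref{lem:local}, suppose that $\Lambda$ is nonempty and each $S_\lambda$ is a single block. For $M$ near $L_0$ and $\lambda\in\Lambda$, write $k=k_\lambda$, $\omega=\im\Tr Z_\lambda(M)/k$ and
\begin{equation}\label{eq:coef}
\det\bigl((s+i\omega)I-Z_\lambda(M)\bigr)=s^k+a_1s^{k-1}+\dots+a_k .
\end{equation}
The coefficient $a_1$ is real. Let the real vector $\Phi(M)$ list $a_1,\dots,a_k$ for each real $\lambda\in\Lambda$. For each nonreal $\lambda\in\Lambda$, let it list $a_1$ and the real and imaginary parts of $a_2,\dots,a_k$.

The entries $a_1$ and, for $k\ge2$, $\re a_2$ are called \emph{leading}. The sum of all leading entries is denoted by $\ell(M)$. Put $\psi_\lambda=a_k$ for real $\lambda$ and $\psi_\lambda=\im(i^{-k}a_k)$ otherwise. Up to sign, $\psi_\lambda$ is an entry of $\Phi$. These quantities are viewed as functions of $K$ through $M=A+BK$.

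\begin{lemma}\label{lem:cusp}
Under these assumptions, the following hold for $M$ near $L_0$.
\begin{enumerate}
\item[(a)] The map $K\mapsto\Phi(A_0+B_0K)$ is a submersion at $K_0$. If $\Phi(M)=0$, then $\rho(M)=1$, each eigenvalue of $M$ on the unit circle has a single Jordan block, and $\nu(M)=\nu(L_0)$.
\item[(b)] If $\rho(M)\le1$, then the leading entries of $\Phi$ are nonnegative, the other entries are $O(\ell^{3/2})$, and $|\psi_\lambda|\le C\ell^{\nu_\lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) As a function of $(Z_\lambda)_\lambda$, the map $\Phi$ is invariant under similarities. It is a submersion at $(S_\lambda)_\lambda$, as is seen by changing the last rows while keeping the traces real. Its composition with $\Psi_{\theta_0}$ is thus a submersion that does not depend on $T$. If $\Phi(M)=0$, then $Z_\lambda(M)$ has the single eigenvalue $i\omega$, with $\omega=0$ for real $\lambda$. The rank of $Z_\lambda(M)-i\omega I$ is $k-1$, because this matrix is singular and close to $S_\lambda$.

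(b) Write the roots of \eqref{eq:coef} as $-(\alpha_j+i\beta_j)$. Then $\alpha_j\ge0$, $\sum_j\beta_j=0$, and
\[
a_1=\sum_j\alpha_j,\qquad 2\re a_2=a_1^2-\sum_j\alpha_j^2+\sum_j\beta_j^2\ge\sum_j\beta_j^2 .
\]
The leading entries are therefore nonnegative, and
\begin{equation}\label{eq:roots}
0\le\alpha_j\le\ell,\qquad |\beta_j|\le\sqrt{2\ell}.
\end{equation}
The coefficient $a_r$ is the $r$th elementary symmetric function of the numbers $\alpha_j+i\beta_j$. The terms that contain no $\alpha_j$ sum to a real multiple of $i^r$. Every other term is $O(\ell^{(r+1)/2})$. Hence
\[
|a_r|\le C\ell^{r/2},\qquad |\im(i^{-r}a_r)|\le C\ell^{(r+1)/2}.
\]
These bounds cover $\im a_2$, all $a_r$ with $r\ge3$, and $\psi_\lambda$. For real $\lambda$ and odd $k$, use $|a_k|=|\im(i^{-k}a_k)|$.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $K^\star$ be an optimal gain with $\rho(L^\star)=1$ that satisfies (R2), and construct $\Phi$ at $L^\star$. Then $\nabla J_\theta(K^\star)=\sum_j\mu_j\nabla\Phi_j(K^\star)$ for a unique vector $\mu$. Condition (R3) holds if and only if $\mu_j>0$ for all leading entries. In that case,
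\begin{equation}\label{eq:growth}
J_\theta(K)-J_\theta^\star\ge c\,\ell(K)\qquad\text{for all $K\in\bK_\theta$ near $K^\star$.}
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cusp}(a), the gains near $K^\star$ have smooth coordinates $(\phi,y)$ with $\phi=\Phi(K)$, and the manifold $\phi=0$ lies in $\bK_\theta$. The Lagrange multiplier rule gives $\mu$.

Let $\dot\phi$ be the derivative of $\Phi$ along $\Delta$. If $\Delta\in\cT$, Lemma~\ref{lem:cusp}(b) shows that the leading entries of $\dot\phi$ are nonnegative and its other entries vanish. Conversely, $\Delta\in\cT$ if $\dot\phi$ is zero or is the unit vector of a leading entry. Indeed, $s^k+\tau s^{k-1}$ and $s^k+\tau s^{k-2}$ are weakly Hurwitz for $\tau\ge0$. Thus, for $\Delta\in\cT$, one has $-\Delta\notin\cT$ exactly when $\dot\phi\ne0$. Since $\langle\nabla J_\theta(K^\star),\Delta\rangle=\mu^\top\dot\phi$, the equivalence follows.

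As $K\to K^\star$,
\[
J_\theta(\phi,y)=J_\theta(0,y)+\mu^\top\phi+o(\norm\phi)\ge J^\star_\theta+\mu^\top\phi+o(\norm\phi).
\]
For $K\in\bK_\theta$ near $K^\star$, Lemma~\ref{lem:cusp}(b) gives $\norm\phi\le C\ell$ and $\mu^\top\phi\ge c\ell$. This proves \eqref{eq:growth}.
\end{proof}

The two lemmas confine the gains with gap at most $\eta$ to a region of thickness $O(\eta^\nu)$. A learner must locate this region.

\begin{theorem}\label{thm:lower}
Consider a regular instance with $\rho(L^\star)=1$, and let $\nu=\nu(L^\star)$. There are $c,C,\eta_0>0$ such that, for each $\eta\in(0,\eta_0]$, some stabilizable plant $\theta'$ with $\norm{\theta'-\theta}\le C\eta^\nu$ has the following property. For $0<\delta\le0.1$, any learner that achieves gap at most $\eta$ with probability at least $1-\delta$ on each of $\theta$ and $\theta'$ satisfies
\[
\mathbb E_\theta\norm{D_0}_F^2\ \ge\ c\,\eta^{-2\nu}\log(1/\delta).
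\]
\end{theorem}

\begin{proof}
Choose $\lambda$ with $\nu_\lambda=\nu$, and write $\psi=\psi_\lambda$. By Lemmas~\ref{lem:cusp} and \ref{lem:growth}, there is $C_1>0$ with
\begin{equation}\label{eq:thin}
|\psi(K)|\le C_1\bigl(J_\theta(K)-J^\star_\theta\bigr)^\nu\qquad\text{for $K\in\bK_\theta$ near $K^\star$.}
\end{equation}
Since $\Phi$ is a submersion, some $F$ has $\langle\nabla\psi(K^\star),F\rangle=1$. Define
\[
\tau=4C_1(2\eta)^\nu,\qquad A'=A+\tau BF,\qquad B'=B .
\]
Note that $\tau=O(\eta)$. The gain $H-\tau F$ gives the same closed loop on $\theta'$ as $H$ gives on $\theta$. Thus $\theta'$ is stabilizable, and \eqref{eq:cost} yields
\begin{equation}\label{eq:shift}
J_{\theta'}(H-\tau F)=J_\theta(H)+\tau f(\tau,H),\qquad
f(\tau,H)=\Tr\bigl((\tau F^\top RF-2F^\top RH)\Sigma_{A+BH}\bigr).
\end{equation}

The first step is to show that, for small $\eta$, no gain has gap at most $\eta$ on both plants. Suppose that such gains $K$ exist along a sequence $\eta\to0$. By (R1) and coercivity, $K\to K^\star$. The gain $H=K+\tau F$ lies in $\cK_\theta$ and also tends to $K^\star$. Since $K^\star-\tau F\in\bK_{\theta'}$, one has $J_{\theta'}(K)\le J_{\theta'}(K^\star-\tau F)+\eta$. By \eqref{eq:shift} and the continuity of $f$,
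\[
J_\theta(H)-J^\star_\theta\le\eta+\tau\bigl(f(\tau,K^\star)-f(\tau,H)\bigr)=\eta+o(\tau)\le2\eta .
\]
Now \eqref{eq:thin} gives $|\psi(H)-\psi(K)|\le2C_1(2\eta)^\nu=\tau/2$. The choice of $F$ gives $\psi(H)-\psi(K)=(1+o(1))\tau$, a contradiction.

The event $\mathcal A=\{\gap_\theta(\hat K)\le\eta\}$ therefore satisfies $\mathbb P_\theta(\mathcal A^c)\le\delta$ and $\mathbb P_{\theta'}(\mathcal A)\le\delta$. The Bretagnolle--Huber inequality \cite[Ch.~2]{Tsy} states that
\[
\mathbb P_\theta(\mathcal A^c)+\mathbb P_{\theta'}(\mathcal A)\ge\tfrac12\exp\bigl(-\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})\bigr).
\]
The learner follows the same rules under both plants. The chain rule for the Kullback--Leibler divergence then gives
\[
\log\frac1{4\delta}\le\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})
=\frac{\tau^2}2\,\mathbb E_\theta\norm{W^{-1/2}BFX_0}_F^2\le C\eta^{2\nu}\,\mathbb E_\theta\norm{D_0}_F^2 .
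\]
For $\delta\le0.1$, the left side is at least $\frac13\log(1/\delta)$.
\end{proof}

\subsection{Prevalence of the Lower Bound}

\begin{theorem}\label{thm:generic}
Fix $B$, $R$, $W$, $x_0$ and $\gamma$. The instance is regular for Lebesgue-almost every $(A,Q)$ with $(A,B)$ stabilizable and $Q\succ0$.
\end{theorem}

\begin{proof}
The following facts from semialgebraic geometry are used \cite{BCR}. Sets defined by first-order formulas in polynomial inequalities are semialgebraic. Such a set has a finite partition into semialgebraic smooth manifolds, and it has full dimension only if it has an interior point. Semialgebraic functions are differentiable almost everywhere and do not increase dimension. A semialgebraic family of sets of dimension at most $e$ over a base of dimension $d$ has total dimension at most $d+e$. In particular, the set of nonregular pairs $(A,Q)$ is semialgebraic, hence measurable.

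Fix $A_0$ with $(A_0,B)$ stabilizable, and put $A=A_0-BF$ and $K=H+F$. Then $L=A_0+BH$, and the feasible set $\mathcal S=\{H:\rho(A_0+BH)\le1\}$ does not depend on $(F,Q)$. It suffices to prove regularity for almost every $(F,Q)$. The theorem then follows by integrating over $A_0$ and over $F$ in a unit cube, using Fubini's theorem and translation invariance.

\emph{Condition (R1).} The optimal value
\[
v(F,Q)=\min_{H\in\mathcal S}\Tr\bigl((Q+(H+F)^\top R(H+F))\Sigma_L\bigr)
\]
is semialgebraic. Consider a point where it is differentiable. Each minimizer $H$ defines a smooth upper bound on $v$ that is tight at this point. Hence $\nabla_Qv=\Sigma_L$ and $\nabla_Fv=2R(H+F)\Sigma_L$. These equations determine $H$.

\emph{Condition (R3).} Partition $\mathcal S$ into finitely many semialgebraic smooth manifolds $\mathcal M$. Choose them so that the number of distinct eigenvalues of $L$ and its total number of Jordan blocks are constant on each. For $H\in\mathcal M$, let $\cT_H$ be the tangent cone of $\mathcal S$, and let $\mathcal V_H\subseteq\cT_H$ be the tangent space of $\mathcal M$. The dual cone
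\[
\cT_H^*=\{G:\langle G,\Delta\rangle\ge0\text{ for all }\Delta\in\cT_H\}
\]
is contained in $\mathcal V_H^\perp$. Call $(H,G)$ \emph{exceptional} if $G\in\cT_H^*$ and $\langle G,\Delta\rangle=0$ for some $\Delta\in\cT_H\setminus\mathcal V_H$.

Subtracting from such a $G$ any positive multiple of the projection of $\Delta$ onto $\mathcal V_H^\perp$ moves it out of $\cT_H^*$. For fixed $H$, the exceptional $G$ thus have empty interior in $\mathcal V_H^\perp$, and so have dimension less than $mn-\dim\mathcal M$. All exceptional pairs together form a semialgebraic set of dimension less than $mn$.

By \eqref{eq:grad}, the point $H$, the gradient $G$ of the cost at $H$, and the symmetric matrix $P$ determine $(F,Q)$ through
\[
K=R^{-1}\bigl(\tfrac12G\Sigma_L^{-1}-\gamma B^\top PL\bigr),\qquad F=K-H,\qquad Q=P-K^\top RK-\gamma L^\top PL .
\]
The parameters $(F,Q)$ that admit an exceptional pair therefore form a set of dimension less than $mn+n(n+1)/2$, which is a null set. At a minimizer, $G\in\cT_H^*$. Outside this null set, it follows that
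\begin{equation}\label{eq:strict}
\langle G,\Delta\rangle>0\qquad\text{for all }\Delta\in\cT_H\setminus\mathcal V_H .
\end{equation}
This implies (R3). It also implies that $\Delta\in\mathcal V_H$ whenever $\pm\Delta\in\cT_H$.

\emph{Condition (R2).} Assume \eqref{eq:strict} and apply Lemma~\ref{lem:local} at the minimizer. Suppose that some $S_\lambda$ has at least two blocks, the first of size $p$. Then $e_p^\top S_\lambda=0$ and $S_\lambda e_{p+1}=0$.

Along $\mathcal M$ near $H$, no eigenvalue splits, since the number of distinct eigenvalues is constant. No geometric multiplicity changes either, since these are upper semicontinuous and have a constant sum. Hence $Z_\lambda-(\Tr Z_\lambda/k_\lambda)I$ has constant rank. The derivative of a curve of constant rank maps the kernel into the range. Therefore $e_p^\top\dot Z_\lambda e_{p+1}=0$ along every direction in $\mathcal V_H$.

On the other hand, $S_\lambda+\tau e_pe_{p+1}^\top$ is nilpotent for every real $\tau$. By \eqref{eq:sub}, there is a smooth curve $(T(\tau),H(\tau))$ through $(I,H)$ on which $T_\lambda Z_\lambda T_\lambda^{-1}$ equals this matrix and the other components of $\Psi$ are constant. The curve $H(\tau)$ stays in $\mathcal S$, so its velocity $\Delta$ at zero satisfies $\pm\Delta\in\cT_H$. Along $\Delta$,
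\[
e_p^\top\dot Z_\lambda e_{p+1}=e_p^\top\bigl(e_pe_{p+1}^\top-\dot T_\lambda S_\lambda+S_\lambda\dot T_\lambda\bigr)e_{p+1}=1 .
\]
Thus $\Delta\notin\mathcal V_H$, a contradiction.
\end{proof}

Although multiple eigenvalues are rare among matrices, the stability constraint produces them on open sets of plants. This parallels the behavior of spectral abscissa minimizers in \cite{BLO1}.

\begin{theorem}\label{thm:open}
Fix any $n,m\ge1$, $Q,R,W\succ0$, $x_0$ and $\gamma\in(0,1)$. Let $L_0$ be a real $n\times n$ companion matrix with $\rho(L_0)=1$. There is a nonempty open set of controllable plants on which the instance is regular, $\rho(L^\star)=1$ and $\nu(L^\star)=\nu(L_0)$. In particular, the characteristic polynomial $(z-1)^n$ gives such a set $\mathcal U$ with index $\lceil n/2\rceil$.
\end{theorem}

\begin{proof}
First, a plant is constructed whose Riccati closed loop is $L_0$. Let $b$ be a cyclic vector of $L_0$, and put $B_0=\beta be_1^\top\in\R^{n\times m}$. For a gain $K$, let $\theta[K]$ be the plant with input matrix $B_0$ and state matrix $L_0-B_0K$. On this plant, $K$ has closed loop $L_0$ and
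\[
\Gamma_\beta(K)=RK+\gamma B_0^\top P(K)L_0,\qquad P(K)=\sum_{j\ge0}\gamma^j(L_0^j)^\top(Q+K^\top RK)L_0^j .
\]
Since $\Gamma_0(K)=RK$, the implicit function theorem gives a small $\beta\neq0$ and a zero $K_0$ of $\Gamma_\beta$ at which $\Gamma_\beta$ is a local diffeomorphism. The plant $\theta_0=\theta[K_0]$ is controllable, and so are all nearby plants. By \eqref{eq:diff},
\[
J_{\theta_0}(K)-J_{\theta_0}(K_0)\ge c\norm{K-K_0}^2 .
\]
Thus $K_0$ is the unique optimal gain of $\theta_0$, and the Hessian of the cost at $K_0$ is positive definite.

Next, construct $\Phi$ at $L_0$ and consider the equations
\begin{equation}\label{eq:kkt}
\nabla_K\bigl(J_\theta(K)-\mu^\top\Phi(A+BK)\bigr)=0,\qquad \Phi(A+BK)=0 .
\end{equation}
They hold at $(\theta,K,\mu)=(\theta_0,K_0,0)$. Their Jacobian in $(K,\mu)$ is nonsingular there, because the Hessian is positive definite and $\Phi$ is a submersion. Hence they have a locally unique smooth solution $(K_\theta,\mu_\theta)$ for $\theta$ near $\theta_0$. Let $\mathcal U$ consist of the plants in a small open neighborhood of $\theta_0$ for which every leading entry of $\mu_\theta$ exceeds $\frac12\norm{\mu_\theta}_\infty$. This set is open.

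To see that it is nonempty, take a small $\tau>0$ and choose $K$ near $K_0$ with
\[
2\Gamma_\beta(K)\Sigma_{L_0}=\tau B_0^\top\nabla_M\ell(L_0).
\]
On the plant $\theta[K]$, this gain solves \eqref{eq:kkt} with all leading multipliers equal to $\tau$ and all others zero. Hence $\theta[K]\in\mathcal U$.

It remains to show that $K_\theta$ is the unique optimal gain for $\theta\in\mathcal U$. Choose a ball $\mathcal B$ around $K_0$, and then the neighborhood of $\theta_0$, small enough for three properties to hold. The function $J_\theta-\mu_\theta^\top\Phi$ is strictly convex on $\mathcal B$, and $K_\theta\in\mathcal B$. On $\mathcal B\cap\bK_\theta$, the moduli of the nonleading entries of $\Phi$ sum to at most $\ell/2$, by Lemma~\ref{lem:cusp}(b). All optimal gains of $\theta$ lie in $\mathcal B$, by Lemma~\ref{lem:robust}(b).

The second property gives $\mu_\theta^\top\Phi\ge0$ on $\mathcal B\cap\bK_\theta$. For $K\ne K_\theta$ in this set, \eqref{eq:kkt} and strict convexity give
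\[
J_\theta(K)\ge J_\theta(K)-\mu_\theta^\top\Phi(A+BK)>J_\theta(K_\theta).
\]
Since $K_\theta\in\bK_\theta$ by Lemma~\ref{lem:cusp}(a), this proves (R1). The same lemma gives (R2), $\rho(L^\star)=1$ and the value of the index. The centering by $\omega$ in \eqref{eq:coef} removes the dependence on the position of $\lambda$ on the unit circle, so the map $\Phi$ constructed at $L^\star$ agrees with the one constructed at $L_0$. Lemma~\ref{lem:growth} now gives (R3).
\end{proof}

\subsection{Minimax Energy}

\begin{corollary}\label{cor:minimax}
The following bounds hold for all sufficiently small $\eta$ and all $\delta\in(0,0.1]$, with constants independent of $\eta$ and $\delta$.
\begin{enumerate}
\item[(a)] Consider a regular instance whose Riccati gain is not stabilizing. For every sufficiently small closed ball $\Theta$ of fixed positive radius centered at its plant,
\[
\cE(\Theta,\eta,\delta)\asymp\eta^{-2\nu(L^\star)}\log(1/\delta).
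\]
\item[(b)] Every compact set $\Theta$ of stabilizable plants has $\cE(\Theta,\eta,\delta)\le C\eta^{-(n+1)}\log(1/\delta)$. If the interior of $\Theta$ meets the set $\mathcal U$ of index $\lceil n/2\rceil$ in Theorem~\ref{thm:open}, then
\[
\cE(\Theta,\eta,\delta)\ge c\,\eta^{-2\lceil n/2\rceil}\log(1/\delta).
\]
This lower bound is the exact order if $n$ is odd or $m=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}, since $\theta'\in\Theta$ for small $\eta$.

For the upper bounds, use resets to make each standard basis vector of $\R^{m+n}$ appear $N_0$ times as a column of $D_0$. The energy is $N=(m+n)N_0$. The matrix $\sqrt{N_0}\,W^{-1/2}(\hat\theta-\theta)$ has independent standard Gaussian entries. With probability at least $1-\delta$, the error is therefore at most
\[
\varepsilon=\sqrt{\norm W/N_0}\,\bigl(\sqrt n+\sqrt{m+n}+\sqrt{2\log(1/\delta)}\bigr).
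\]
By Theorem~\ref{thm:upper}, $N_0=\lceil C\eta^{-2\nu}\log(1/\delta)\rceil$ suffices. This proves (b).

For (a), it must be checked that $\nu=\nu(L^\star)$ is admissible on a small ball. By (R1) and Lemma~\ref{lem:robust}(b), all optimal closed loops of plants in the ball are close to $L^\star$. By (R2), their eigenvalues on the unit circle have single Jordan blocks. Multiplicities cannot increase under a small perturbation. If a real eigenvalue of multiplicity $k$ produces a nonreal one of multiplicity $k'$, then $(k'+1)/2\le k'\le k/2$. Hence the index does not increase.
\end{proof}

\begin{remark}
Resets are unnecessary if all plants in $\Theta$ are controllable. Fix an input sequence $\bar u$ that is persistently exciting of order $n+1$. By the fundamental lemma \cite{Willems}, the noise-free data matrix $\bar D(\theta)$ that it generates from rest has full row rank. By compactness, $\sigma_{\min}(\bar D(\theta))\ge c$ on $\Theta$. The input $\alpha\bar u$ gives $\norm{D_0-\alpha\bar D(\theta)}\le C(1+\norm{\Omega_0})$. Take $\alpha=C'\eta^{-\nu}\sqrt{\log(1/\delta)}$ with $C'$ large. Then \eqref{eq:snr} and Theorem~\ref{thm:upper} give the same upper bounds from one trajectory of fixed length and energy $O(\alpha^2)$.
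\end{remark}

\begin{remark}
For a fixed plant, the Riccati gain is stabilizing once $\gamma$ is close enough to one \cite{Postoyan}. The condition on $\gamma$ in \cite{EM} targets this regime, where the lower bound does not apply. Theorem~\ref{thm:open} concerns the opposite order of quantifiers, in which $\gamma$ is fixed before the plant is known. The set $\mathcal U$ depends on $\gamma$, and no lower bound on its size is claimed.
\end{remark}

\begin{remark}
The proofs use $\Sigma_0$ only through $\Sigma_0\succ0$. They therefore also cover the \emph{undiscounted} average cost under a prescribed decay rate $\rho(A+BK)<r$, with $r\in(0,1)$. That problem is Problem~\ref{prob} for the plant $\theta/r$, with $\gamma=r^2$ and $\Sigma_0=W$.
\end{remark}

\subsection{Common Lyapunov Functions}

Robust designs such as \cite{Treven,vW} become convex by requiring one quadratic Lyapunov function for all plants in an uncertainty set. It is classical that such a certificate also covers complex perturbations \cite{PD}. Here this has a cost in the exponent.

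\begin{proposition}\label{prop:lyap}
Consider a regular instance in which $L^\star$ has an eigenvalue $\lambda$ of multiplicity $k$ on the unit circle. There is $c>0$ such that the following holds for small $\varepsilon>0$. If a gain $K$ and a matrix $P\succ0$ satisfy
\[
(A'+B'K)^\top P(A'+B'K)\preceq P\qquad\text{for all real $\theta'$ with }\norm{\theta'-\theta}\le\varepsilon,
\]
then $\gap_\theta(K)\ge c\,\varepsilon^{2/(k+1)}$.
\end{proposition}

\begin{proof}
By (R1) and coercivity, it suffices to consider stabilizing $K$ near $K^\star$. Let $L=A+BK$. For real $x,y$ and real $E$ with $\norm E\le\varepsilon$, the hypothesis gives $2y^\top(L+E)x\le x^\top Px+y^\top P^{-1}y$. Maximizing over $E$ yields
\begin{equation}\label{eq:real}
2y^\top Lx+2\varepsilon\norm x\norm y\le x^\top Px+y^\top P^{-1}y .
\end{equation}
Now let $x\ne0$ be complex, $|z|=1$ and $y=zPx$. Two closed half-circles always intersect. After multiplying $x$ and $y$ by a common phase, one may therefore assume $\re(x^\top x)\ge0$ and $\re(y^\top y)\ge0$. Then $\norm{\re x}\norm{\re y}\ge\frac12\norm x\norm y$. Adding \eqref{eq:real} for the real parts and for the imaginary parts gives
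\[
\re(y^*Lx)+\tfrac\varepsilon2\norm x\norm y\le x^*Px=\re(z\,y^*x).
\]
Hence $\sigma_{\min}(zI-L)\ge\varepsilon/2$ on the unit circle.

Let $z$ be the radial projection onto the circle of an eigenvalue of $L$ near $\lambda$. By \eqref{eq:roots}, $z$ is within $\ell$ of that eigenvalue and within $C\sqrt\ell$ of the other $k-1$. By (R2), the $n-1$ largest singular values of $zI-L$ are bounded away from zero. Therefore
\[
\varepsilon/2\le\sigma_{\min}(zI-L)\le C|\det(zI-L)|\le C\ell^{(k+1)/2},
\]
and \eqref{eq:growth} completes the proof.
\end{proof}

For even $n$ and $\theta\in\mathcal U$, the design \eqref{eq:design} has gap $O(\varepsilon^{2/n})$. If its constraint is replaced by a common Lyapunov certificate, the gap is at least $c\,\varepsilon^{2/(n+1)}$ whenever $\norm{\hat\theta-\theta}\le\varepsilon/2$. For $n=2$ and $\varepsilon\asymp N^{-1/2}$, these rates are $N^{-1/2}$ and $N^{-1/3}$.

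\section{Illustrative Example}

For a small discount factor, the mechanism can be checked by hand. Let $n\ge2$, let $S$ be the nilpotent Jordan block of size $n$, and let $\mathbf 1$ be the vector of ones. Take
\[
A=I+S+e_n\mathbf 1^\top,\qquad B=e_n,\qquad Q=W=I,\qquad R=1,\qquad x_0=0 .
\]
Write $K=-[\,1+b_n\ \cdots\ 1+b_1\,]$. Then
\[
\det\bigl((1+s)I-L\bigr)=s^n+b_1s^{n-1}+\dots+b_n .
\]
For $K\in\bK_\theta$, the roots satisfy $|1+s|\le1$, so the $b_j$ are nonnegative and bounded. On a box containing these values, the normalized cost $\tilde J=\frac{1-\gamma}\gamma J_\theta$ equals $n+\sum_j(1+b_j)^2$ plus a term whose gradient is $O(\gamma)$. For sufficiently small $\gamma$, it follows that
\[
\tilde J(b)-\tilde J(0)\ge b_1+\dots+b_n .
\]
The optimal gain thus places all $n$ poles at $z=1$.

Now let $K$ be stabilizing with normalized gap at most $\eta$. Factor the polynomial into real quadratics and at most one linear factor. All $\lceil n/2\rceil$ factors have positive coefficients, so each constant term is at most $b_1+b_2$. Hence
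\[
0<\det(I-L)=b_n\le(b_1+b_2)^{\lceil n/2\rceil}\le\eta^{\lceil n/2\rceil}.
\]
Increasing the entry $A_{n1}$ by $\tau$ decreases $\det(I-L)$ by $\tau$. Every such gain is therefore destabilized by a change of $\eta^{\lceil n/2\rceil}$ in one entry of $A$. For $n=10$ and $\eta=10^{-2}$, this change is $10^{-10}$.

\section{Conclusion}

This paper studied the discounted LQR problem over stabilizing static gains without any condition on the discount factor. A one-shot robust design guarantees stability and has a vanishing gap for every stabilizable plant. For almost every instance in which the Riccati gain is not stabilizing, its rate is locally minimax optimal and is determined by the multiplicities of the optimal poles on the unit circle. For every discount factor, an open set of plants requires energy of order $\eta^{-2\lceil n/2\rceil}$, whatever learning method is used.

Two questions remain open. For even $n$ and $m\ge2$, the worst exponent over arbitrary compact classes is only shown to lie between $n$ and $n+1$. The unresolved case is an optimal closed loop with all poles at the same point $\pm1$ and several Jordan blocks. It also remains to identify classes of plants on which the optimal rate can be attained efficiently. By Proposition~\ref{prop:lyap}, a common quadratic Lyapunov function over the uncertainty ball will not suffice in general.

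\begin{thebibliography}{99}\small
\bibitem{Arnold} V.~I. Arnold. On matrices depending on parameters. \emph{Russian Math. Surveys}, 26(2), 1971.
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BLO1} J.~V. Burke, A.~S. Lewis, and M.~L. Overton. Optimal stability and eigenvalue multiplicity. \emph{Found. Comput. Math.}, 1:205--225, 2001.
\bibitem{BLO2} J.~V. Burke, A.~S. Lewis, and M.~L. Overton. Optimization and pseudospectra, with applications to robust stability. \emph{SIAM J. Matrix Anal. Appl.}, 25(1):80--104, 2003.
\bibitem{BO} J.~V. Burke and M.~L. Overton. Variational analysis of the abscissa mapping for polynomials. \emph{SIAM J. Control Optim.}, 39(6), 2001.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. Elsevier, 2001.
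\bibitem{deBrusse} J.~de Brusse, J.~Daafouz, M.~Granzotto, R.~Postoyan, and D.~Ne\v{s}i\'c. Discounted LQR: stabilizing (near-)optimal state-feedback laws. arXiv:2508.19599, 2025.
\bibitem{DT} C.~De Persis and P.~Tesi. Low-complexity learning of linear quadratic regulators from noisy data. \emph{Automatica}, 128:109548, 2021.
\bibitem{Dean} S.~Dean, H.~Mania, N.~Matni, B.~Recht, and S.~Tu. On the sample complexity of the linear quadratic regulator. \emph{Found. Comput. Math.}, 20, 2020.
\bibitem{DTD} F.~D\"orfler, P.~Tesi, and C.~De Persis. On the certainty-equivalence approach to direct data-driven LQR design. \emph{IEEE Trans. Automat. Control}, 68(12), 2023.
\bibitem{DIL} D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.}, 26(1), 2016.
\bibitem{EM} R.~Esmzad and H.~Modares. Direct data-driven discounted infinite horizon linear quadratic regulator with robustness guarantees. arXiv:2409.10703, 2024.
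\bibitem{Fazel} M.~Fazel, R.~Ge, S.~Kakade, and M.~Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. In \emph{ICML}, 2018.
\bibitem{Gant} F.~R. Gantmacher. \emph{The Theory of Matrices}, vol.~2. Chelsea, 1959.
\bibitem{He} J.~He, F.~Zhao, Y.~Li, Y.~Ju, F.~D\"orfler, and H.~Hjalmarsson. Fundamental limitations of data-driven control: a statistical decision perspective. arXiv:2608.01098, 2026.
\bibitem{Lee} B.~D. Lee, I.~Ziemann, A.~Tsiamis, H.~Sandberg, and N.~Matni. The fundamental limitations of learning linear-quadratic regulators. In \emph{IEEE CDC}, 2023.
\bibitem{Lev} L.~V. Levantovskii. Singularities of the boundary of the stability domain. \emph{Funct. Anal. Appl.}, 16(1), 1982.
\bibitem{Mania} H.~Mania, S.~Tu, and B.~Recht. Certainty equivalence is efficient for linear quadratic control. In \emph{NeurIPS}, 2019.
\bibitem{PD} A.~Packard and J.~Doyle. Quadratic stability with real and complex perturbations. \emph{IEEE Trans. Automat. Control}, 35(2), 1990.
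\bibitem{Postoyan} R.~Postoyan, L.~Bu\c{s}oniu, D.~Ne\v{s}i\'c, and J.~Daafouz. Stability analysis of discrete-time infinite-horizon optimal control with discounted cost. \emph{IEEE Trans. Automat. Control}, 62(6), 2017.
\bibitem{Treven} L.~Treven, S.~Curi, M.~Mutn\'y, and A.~Krause. Learning stabilizing controllers for unstable linear quadratic regulators from a single trajectory. In \emph{L4DC}, 2021.
\bibitem{Tsiamis} A.~Tsiamis, I.~Ziemann, M.~Morari, N.~Matni, and G.~J. Pappas. Learning to control linear systems can be hard. In \emph{COLT}, 2022.
\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{vW} H.~J. van Waarde, M.~K. Camlibel, and M.~Mesbahi. From noisy data to feedback controllers: nonconservative design via a matrix S-lemma. \emph{IEEE Trans. Automat. Control}, 67(1), 2022.
\bibitem{Wag} A.~Wagenmaker, M.~Simchowitz, and K.~Jamieson. Task-optimal exploration in linear dynamical systems. In \emph{ICML}, 2021.
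\bibitem{Willems} J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~De Moor. A note on persistency of excitation. \emph{Systems Control Lett.}, 54(4), 2005.
\bibitem{Zeng} X.~Zeng, L.~Bako, and N.~Ozay. Noise sensitivity of the semidefinite programs for direct data-driven LQR. arXiv:2412.19705, 2024.
\end{thebibliography}

\end{document}
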